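\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title[The bound on a product of hyperellipsoids]
{The Ghasemi--Marshall bound on a product of hyperellipsoids by elimination of the multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a real polynomial of degree at most $d$, with $d$ even, and let $K$ be a product of hyperellipsoids $\sum_{i\in I_j}(x_i/N_i)^d\le 1$. Ghasemi and Marshall \cite{GM25} bound $f$ from below on $K$ by a supremum over Lagrange multipliers, and prove that one geometric program computes this supremum. We give a simpler proof of their theorem. When the other unknowns are held fixed, each multiplier ranges over a half-line with an explicit endpoint. Substituting the endpoints turns both sides of the theorem into the same expression. This expression also shows that the bound is valid, using only the inequality of the arithmetic and geometric means, and it gives the comparison with the trivial bound on a hypercube in a few lines.
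\end{abstract}

\maketitle

\section{Introduction}

Let $f\in\R[\bx]=\R[x_1,\dots,x_n]$, let $\bg=(g_1,\dots,g_m)$ be a list of polynomials in the same variables, and consider the problem of bounding $f$ from below on
\[
K_{\bg}:=\{\bx\in\R^n : g_1(\bx)\ge0,\dots,g_m(\bx)\ge0\}.
\]
The semidefinite programs of Lasserre \cite{Las} provide such bounds, but their size grows quickly with $n$ and with the degree. Geometric programs\footnote{The unknowns of a \emph{geometric program} are positive. A \emph{monomial function} is a positive constant times a product of real powers of the unknowns, and a \emph{posynomial} is a sum of these. The objective is a posynomial, to be minimized, and each constraint has the form ``posynomial $\le1$'' or ``monomial function $=1$''; see \cite{BKVH}.} give weaker bounds at a much lower cost.

For $m=0$, Ghasemi and Marshall \cite{GM12} obtain a bound $f_{\operatorname{gp}}$ in this way. Applying it to the Lagrangian $f-\sum_j\lambda_jg_j$ and taking the supremum over $\lambda\ge0$ gives a bound $s(f,\bg)$ on $K_{\bg}$. The main theorem of \cite{GM25} says that a single geometric program computes $s(f,\bg)$ when $K_{\bg}$ is a product of hyperellipsoids.

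We know of three earlier arguments. Ghasemi, Lasserre and Marshall \cite[Section 5]{GLM} treat one hyperellipsoid, with a different program. They sort the coefficients of the $x_i^d$, introduce $n$ new unknowns, and show that $n-1$ equations between them can be relaxed. In \cite[Theorem 4.2 and Remark 4.3(6)]{GM13} the theorem is derived from a general relaxation, using a triangular change of the multipliers. The simplest of the three is the proof in \cite{GM25}, which is already elementary. It establishes two inequalities, by carrying feasible points from one program to the other and back, with a perturbation of the multipliers in one direction. In all three papers the validity of the bound rests on \cite[Theorem 3.1]{GM12}. That result is proved by homogenization, a criterion of Fidalgo and Kovacec \cite{FK}, and the Hurwitz--Reznick theorem on sums of binomial squares \cite{Rez}.

In the present paper we optimize over the multipliers first. This can be done in closed form, and the two sides of the theorem then become identical; see Theorem \ref{main}. No feasible points have to be constructed or perturbed, and only the definitions are used. The common value is the best bound obtainable from an explicit family of minorants $a_0+\sum_ia_ix_i^d$ of $f$; see Corollary \ref{valid}. This proves that the bound is valid without any theorem on sums of squares. The same formula yields both parts of the hypercube theorem of \cite{GM25} at once; see Theorem \ref{cube}.

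The ingredients have the following origins. The program, including the shift of the multipliers by constants $c_j$, is due to Ghasemi and Marshall. They also choose the least admissible multipliers when evaluating their bound on a hypercube \cite[proof of Theorem 4.1]{GM25}. Our observation is that this choice, made block by block, proves the main theorem itself. Exchanging a maximum for a bounding variable is a standard device in geometric programming \cite[Section 5]{BKVH}. Certifying nonnegativity by the arithmetic-geometric mean inequality, without sums of squares, is also standard; see \cite{CS} and \cite{IW}. For minorants which become affine after a monomial substitution, in a more general setting, see \cite{AETW}.

\section{The unconstrained case}

We begin with the definition of $f_{\operatorname{gp}}$. Throughout, $f=\sum f_\alpha\bx^\alpha$ and $d\ge\max\{2,\deg f\}$ is an even integer. Write $|\alpha|=\sum_i\alpha_i$, and write $f_{d,i}$ for the coefficient of $x_i^d$. Let
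\[
\Delta:=\{\alpha : \bx^\alpha\notin\{1,x_1^d,\dots,x_n^d\} \text{ and } f_\alpha\bx^\alpha \text{ is not a square in } \R[\bx]\}.
\]
Let $\cZ$ be the set of arrays $\bz=(z_{\alpha,i})_{\alpha\in\Delta,\,1\le i\le n}$ of nonnegative reals, with $z_{\alpha,i}=0$ exactly when $\alpha_i=0$, which satisfy
\[
\left(\frac{\bz_\alpha}{\alpha}\right)^\alpha=\left(\frac{f_\alpha}{d}\right)^d
\qquad\text{for all } \alpha\in\Delta \text{ with } |\alpha|=d.
\]
Here $(\bz_\alpha/\alpha)^\alpha:=\prod_{\alpha_i>0}(z_{\alpha,i}/\alpha_i)^{\alpha_i}$, and $(\alpha/\bz_\alpha)^\alpha$ will denote its reciprocal. The set $\cZ$ is nonempty, since it contains the array $z_{\alpha,i}=\alpha_i|f_\alpha|/d$ (the empty array, if $\Delta=\emptyset$). For $\bz\in\cZ$ put
\[
P(\bz):=\sum_{\alpha\in\Delta,\ |\alpha|<d}(d-|\alpha|)\,t_\alpha,
\qquad\text{where}\quad
t_\alpha:=\left[\left(\frac{f_\alpha}{d}\right)^d\left(\frac{\alpha}{\bz_\alpha}\right)^\alpha\right]^{1/(d-|\alpha|)},
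\]
and put $e_i(\bz):=\sum_{\alpha\in\Delta}z_{\alpha,i}-f_{d,i}$. With $\inf\emptyset=\infty$, the bound of \cite{GM12} is
\begin{equation}\label{gp}
f_{\operatorname{gp}}:=f(0)-\inf\{P(\bz) : \bz\in\cZ,\ e_i(\bz)\le0 \text{ for } i=1,\dots,n\}.
\end{equation}

The next lemma explains this definition. It is not needed for Theorem \ref{main}, only for its consequences.

\begin{lemma}\label{amgm}
For all $\bz\in\cZ$ and $\bx\in\R^n$,
\begin{equation}\label{tail}
\sum_{\alpha\in\Delta}|f_\alpha\bx^\alpha|\le P(\bz)+\sum_{\alpha\in\Delta}\sum_{i=1}^n z_{\alpha,i}x_i^d.
\end{equation}
Consequently $f\ge q_{\bz}$ on $\R^n$, where $q_{\bz}:=f(0)-P(\bz)-\sum_{i=1}^n e_i(\bz)x_i^d$.
\end{lemma}

\begin{proof}
Given $\alpha\in\Delta$, list $\alpha_i$ copies of $z_{\alpha,i}x_i^d/\alpha_i$ for each $i$ with $\alpha_i>0$ and, if $|\alpha|<d$, also $d-|\alpha|$ copies of $t_\alpha$. These $d$ nonnegative numbers have product $(f_\alpha\bx^\alpha/d)^d$. By the arithmetic-geometric mean inequality their sum is at least $|f_\alpha\bx^\alpha|$. Adding over $\alpha$ gives \eqref{tail}. Discarding square terms gives $f(\bx)\ge f(0)+\sum_if_{d,i}x_i^d-\sum_{\alpha\in\Delta}|f_\alpha\bx^\alpha|$, and this is at least $q_{\bz}(\bx)$ by \eqref{tail}.
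\end{proof}

\section{The bound on a product of hyperellipsoids}

Fix $m\ge1$, a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$ and positive reals $N_1,\dots,N_n$. Put $g_j:=1-\sum_{i\in I_j}(x_i/N_i)^d$ and, following \cite{GM25}, define
\[
G(\lambda):=f-\sum_{j=1}^m\lambda_jg_j,\qquad
s(f,\bg):=\sup\{G(\lambda)_{\operatorname{gp}} : \lambda\in[0,\infty)^m\}.
\]

\begin{thm}[{\cite[Theorem 3.1]{GM25}}]\label{main}
Put $c_j:=\max\{0,\,N_i^df_{d,i} : i\in I_j\}$. The problem
\begin{equation}\label{prog}
\left\{
\begin{array}{lll}
\textrm{Minimize} & \sum\limits_{j=1}^m\mu_j+P(\bz) & \\[2mm]
\textrm{s.t.} & \sum\limits_{\alpha\in\Delta}z_{\alpha,i}+\Bigl(\dfrac{c_j}{N_i^d}-f_{d,i}\Bigr)\le\dfrac{\mu_j}{N_i^d}, & i\in I_j,\ j=1,\dots,m\\[3mm]
& c_j\le\mu_j, & j=1,\dots,m
\end{array}\right.
\end{equation}
in the unknowns $\bz\in\cZ$ and $\mu\in(0,\infty)^m$ is a geometric program, and its optimal value (infimum) $\rho$ satisfies
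\[
s(f,\bg)=f(0)+\sum_{j=1}^mc_j-\rho.
\]
\end{thm}

\begin{proof}
For $\bz\in\cZ$ put
\[
\ell_j(\bz):=\max\{0,\,N_i^de_i(\bz) : i\in I_j\}.
\]
Passing from $f$ to $G(\lambda)$ lowers the constant term by $\sum_j\lambda_j$, lowers $e_i$ by $\lambda_j/N_i^d$ for $i\in I_j$, and leaves $\cZ$ and $P$ unchanged. So, by \eqref{gp}, $f(0)-s(f,\bg)$ is the infimum of $P(\bz)+\sum_j\lambda_j$ over $\bz\in\cZ$ and $\lambda_j\ge\ell_j(\bz)$. The inequalities in \eqref{prog} say that $\mu_j\ge c_j+\ell_j(\bz)$. This endpoint is nonnegative, so it is still the infimum of $\mu_j$ when $\mu_j>0$ is required. Taking the infimum over $\lambda$, respectively $\mu$, first, we get
\begin{equation}\label{key}
f(0)-s(f,\bg)\;=\;\inf_{\bz\in\cZ}\Bigl(P(\bz)+\sum_{j=1}^m\ell_j(\bz)\Bigr)\;=\;\rho-\sum_{j=1}^mc_j.
\end{equation}

As for the form of \eqref{prog}, the objective is a posynomial in the $\mu_j$ and the nonzero $z_{\alpha,i}$, and $\cZ$ is defined by monomial equations. The constants $c_j$ and $c_j/N_i^d-f_{d,i}$ are nonnegative, so each inequality, divided by its right side, reads ``posynomial $\le1$'' or ``$0\le1$''.
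\end{proof}

The middle term of \eqref{key} has a direct meaning.

\begin{cor}\label{valid}
We have
\[
s(f,\bg)=\sup_{\bz\in\cZ}\ \min_{\bx\in K_{\bg}}q_{\bz}(\bx).
\]
In particular, $f\ge s(f,\bg)$ on $K_{\bg}$.
\end{cor}

\begin{proof}
The substitution $y_i=(x_i/N_i)^d$ maps $K_{\bg}$ onto the product of the simplices $\{(y_i)_{i\in I_j} : y_i\ge0,\ \sum_{i\in I_j}y_i\le1\}$. On the $j$-th simplex, the maximum of the linear form $\sum_{i\in I_j}N_i^de_i(\bz)y_i$ is its largest value at a vertex, namely $\ell_j(\bz)$. Hence $\min_{K_{\bg}}q_{\bz}=f(0)-P(\bz)-\sum_j\ell_j(\bz)$. The two assertions now follow from \eqref{key} and Lemma \ref{amgm}.
\end{proof}

\section{Comparison with the trivial bound on a hypercube}

Now take $m=n$ and $I_j=\{j\}$, so that $K_{\bg}=\prod_{i=1}^n[-N_i,N_i]$, and write $\bN=(N_1,\dots,N_n)$. Minimizing each term of $f$ separately on this set gives the \emph{trivial bound} of \cite[Section 4]{GM25},
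\[
f_{\operatorname{tr},\bN}:=f(0)-\sum_{\alpha\in\Delta}|f_\alpha|\bN^\alpha-\sum_{i=1}^n\max\{0,-f_{d,i}\}N_i^d.
\]

\begin{thm}[{\cite[Theorem 4.1]{GM25}}]\label{cube}
In this situation $s(f,\bg)\ge f_{\operatorname{tr},\bN}$. Equality holds if no $f_{d,i}$ is positive, and hence whenever $\deg f<d$.
\end{thm}

\begin{proof}
For $\bz\in\cZ$ we have
\[
\ell_i(\bz)\le\sum_{\alpha\in\Delta}z_{\alpha,i}N_i^d+\max\{0,-f_{d,i}\}N_i^d,
\]
with equality if $f_{d,i}\le0$. By \eqref{key}, both assertions therefore follow from
\[
\min_{\bz\in\cZ}\Bigl(P(\bz)+\sum_{\alpha\in\Delta}\sum_{i=1}^nz_{\alpha,i}N_i^d\Bigr)=\sum_{\alpha\in\Delta}|f_\alpha|\bN^\alpha.
\]
Here ``$\ge$'' is \eqref{tail} at $\bx=\bN$. For equality take, as in \cite{GM25}, $z_{\alpha,i}:=\alpha_iw_\alpha/N_i^d$ with $w_\alpha:=|f_\alpha|\bN^\alpha/d$. Then $(\bz_\alpha/\alpha)^\alpha=(f_\alpha/d)^d\,w_\alpha^{|\alpha|-d}$. Thus $\bz\in\cZ$ and $t_\alpha=w_\alpha$ for $|\alpha|<d$, so each $\alpha\in\Delta$ contributes $d\,w_\alpha=|f_\alpha|\bN^\alpha$ to the left side.
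\end{proof}

\begin{rem}\

(1) The polynomials $q_{\bz}$ depend only on $f$ and $d$. So if $\bg$ and $\mathbf{h}$ are two lists as in Section 3, with the same $d$, and $K_{\mathbf{h}}\subseteq K_{\bg}$, then Corollary \ref{valid} gives $s(f,\bg)\le s(f,\mathbf{h})$. This accounts for the comparisons in \cite[Remark 4.3]{GM25}: merging blocks of the partition shrinks $K_{\bg}$, and the hyperellipsoid $\sum_i(x_i/N_i)^d\le1$ contains the hypercube with half-widths $n^{-1/d}N_i$.

(2) The proof of \eqref{key} uses no property of the $c_j$ except $c_j\ge0$. Their particular values serve only to make the constraints of \eqref{prog} posynomial.

(3) A footnote in \cite{GM25} observes that $s(f,\bg)$ does not exceed Lasserre's bound of degree $d$. That observation is separate from the theorems proved here. It uses the sums of squares supplied by \cite{GM12}, and we do not reprove it.
\end{rem}

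\begin{thebibliography}{99}

\bibitem{AETW} G. Averkov, J. Ellwanger, T. Theobald, T. de Wolff, \emph{Nonnegativity of polynomials with Newton simplex over $\mathcal{A}$-convex sets}, arXiv:2504.10302.

\bibitem{BKVH} S. Boyd, S.-J. Kim, L. Vandenberghe, A. Hassibi, \emph{A tutorial on geometric programming}, Optim. Eng. 8 (2007), 67--127.

\bibitem{CS} V. Chandrasekaran, P. Shah, \emph{Relative entropy relaxations for signomial optimization}, SIAM J. Optim. 26 (2016), 1147--1173.

\bibitem{FK} C. Fidalgo, A. Kovacec, \emph{Positive semidefinite diagonal minus tail forms are sums of squares}, Math. Z. 269 (2011), 629--645.

\bibitem{GLM} M. Ghasemi, J. B. Lasserre, M. Marshall, \emph{Lower bounds on the global minimum of a polynomial}, arXiv:1209.3049.

\bibitem{GM12} M. Ghasemi, M. Marshall, \emph{Lower bounds for polynomials using geometric programming}, SIAM J. Optim. 22 (2012), 460--473.

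\bibitem{GM13} M. Ghasemi, M. Marshall, \emph{Lower bounds for a polynomial on a basic closed semialgebraic set using geometric programming}, arXiv:1311.3726.

\bibitem{GM25} M. Ghasemi, M. Marshall, \emph{Lower bound for a polynomial on a product of hyperellipsoids using geometric programming}, arXiv:2510.03105.

\bibitem{IW} S. Iliman, T. de Wolff, \emph{Lower bounds for polynomials with simplex Newton polytopes based on geometric programming}, SIAM J. Optim. 26 (2016), 1128--1146.

\bibitem{Las} J. B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001), 796--817.

\bibitem{Rez} B. Reznick, \emph{Forms derived from the arithmetic-geometric inequality}, Math. Ann. 283 (1989), 431--464.

\end{thebibliography}

\end{document}
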